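# Particle Mirror Descent with √d Particles: A Langevin Limit and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Mirror Descent (PMD) approximates a posterior $\pi$ on $\mathbb R^d$ by a weighted kernel density estimator, which it resamples and reweights at every step. The known guarantees for this scheme rest on density estimation and, at fixed smoothness, need exponentially many particles in $d$. We ask what PMD computes when it has far fewer. We prove that with $m$ particles, a constant stepsize $\gamma$ and a Gaussian bandwidth tending to zero, PMD converges to a Langevin diffusion for a *power posterior* $\pi^\kappa$. The exponent depends on $(m,d,\gamma)$ but not on the model, and in high dimension $\kappa\approx 2m\gamma e^{-\gamma^2d/2}$. This gives a sharp threshold at $m=\sqrt{ed}/2$. Below it, every stepsize gives $\kappa<1$. Above it, a model-independent stepsize gives $\kappa=1$ exactly, and one run of PMD approximates integrals under smooth strongly log-concave posteriors in polynomial time.

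## 1 Introduction

Bayesian inference requires integration against the posterior $\pi(\theta)\propto p(\theta)\prod_{n=1}^Np(x_n|\theta)$, $\theta\in\mathbb R^d$. The Particle Mirror Descent algorithm of Dai, He, Dai and Song [1] does this with no gradients, no accept–reject step, and one data point per iteration. It takes stochastic mirror descent steps in density space and represents each iterate by $m$ kernels of bandwidth $h$.

The analysis in [1] asks these kernels to approximate each mirror descent step accurately. For $\beta$-smooth densities the error is $m^{-\beta/(d+2\beta)}$. Later analyses of related schemes [2, 3, 4] also work in the density estimation regime $mh^d\to\infty$. That regime is out of reach in moderate dimension: the logistic regression experiment of [1], for example, has $d=50$ and $m=1000$.

In this paper we ask: *what does PMD converge to when it has too few particles to estimate a density?* We fix $m$ and let $h\to0$. The particles then travel together as a small cluster, and we identify the law of its motion. The answer has four parts.

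**Langevin limit.** For all $m$, $d$ and $\gamma$, the cluster follows a Langevin diffusion for $\pi^\kappa$. The inverse temperature $\kappa$ is the same for every smooth model.

**Temperature.** For $m\le d^{0.9}$ we compute $\kappa$ up to a factor $1+o(1)$, uniformly in the stepsize.

**Threshold.** Reaching $\kappa=1$ takes $(1+o(1))\sqrt{ed}/2$ particles, and this many suffice.

**Polynomial cost.** For strongly log-concave posteriors, $\lceil\sqrt d\rceil$ particles give any accuracy $\epsilon$ in time polynomial in $d$ and $1/\epsilon$. To our knowledge, this is the first guarantee for kernel PMD that is polynomial in the dimension under finite smoothness.

We first describe PMD as an evolving population, then state the results and compare them with earlier work. All proofs are in the appendix.

Throughout, $\phi_h$ is the $N(0,h^2I_d)$ density, $\phi=\phi_1$, and $\langle q,\psi\rangle=\int\psi\,dq$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathrm{BL}$ for the 1-Lipschitz functions bounded by 1.

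## 2 Population View of Particle Mirror Descent

### 2.1 The Weighted Kernel Update

Let $F_x(\theta)=\log p(\theta)+N\log p(x|\theta)$ and $f=\frac1N\sum_nF_{x_n}$, so that $\pi\propto e^f$. We assume the following for some $L\ge1$.

**(A)** Each $F_{x_n}$ is $C^4$, with $|\nabla F_{x_n}(0)|\le L$ and $|\nabla^kF_{x_n}|\le L$ for $k=2,3,4$.

Linear and logistic regression with Gaussian priors satisfy (A).

Fix $m\ge2$, $\gamma\in(0,1]$ and $h\in(0,1]$. Given $\tilde q_t$, PMD draws a uniform data point $x$ and independent $\theta_1,\dots,\theta_m\sim\tilde q_t$, and sets
$$
\tilde q_{t+1}=\sum_{i=1}^m\alpha_i\,\phi_h(\cdot-\theta_i),\qquad \alpha_i\propto\tilde q_t(\theta_i)^{-\gamma}e^{\gamma F_x(\theta_i)} .
$$
This is the kernel update of [1], with the Gaussian kernel of its experiments. We hold the parameters constant and start from $\tilde q_0=\phi_h(\cdot-\theta_0)$, that is, with all particles at a point $\theta_0$. Let $\mathcal F_t$ be the history up to step $t$.

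### 2.2 The Flat Chain

Measure lengths in units of $h$. A *cloud* $q=(y_i,\alpha_i)_{i\le m}$ consists of positions and positive weights summing to one. We also write $q(y)=\sum_j\alpha_j\phi(y-y_j)$. For $u\in\mathbb R^m$, the *tilt* $q^u$ has the same positions and weights proportional to $\alpha_ie^{u_i}$.

A *flat step* $q\to q'$ draws independent parents $a_i\sim\alpha$ and increments $\xi_i\sim N(0,I_d)$, and sets
$$
y_i'=y_{a_i}+\xi_i,\qquad\alpha_i'\propto q(y_i')^{-\gamma}.
$$
A PMD step is a flat step followed by the tilt $u_i=\gamma F_x(hy_i')$. The flat chain does not involve the model, and the tilt is nearly constant when $h$ is small. This is why the temperature is model-independent.

### 2.3 Effective Number of Particles

In high dimension, $q(y_i')$ is dominated by the kernel of the parent. The weight $\alpha_i'$ then contains the random factor $e^{\gamma|\xi_i|^2/2}$. To measure its effect, let $w_1,\dots,w_m$ be independent $\chi^2_d$ variables under $\mathbb E_0$, and define
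$$
c=c(m,d,\gamma)=\mathbb E_0\,\frac{\sum_ie^{\gamma w_i}}{\big(\sum_ie^{\gamma w_i/2}\big)^2}.
$$
The number $1/c\in(1,m]$ plays the role of an effective population size.

## 3 Theoretical Guarantees

### 3.1 Langevin Limit of PMD

**Theorem 1 (Langevin limit).** *There is an absolute constant $\eta>0$ with the following property. For every $(m,d)$ there are continuous functions $\nu$ and $\sigma>0$ of $\gamma\in[0,1]$, with $\nu(0)=m-1$ and $\sigma(0)=1$. Given a model satisfying (A), let $Q_r$ be the semigroup of*
$$
d\Theta_r=\gamma\nu\,\nabla\log\pi(\Theta_r)\,dr+\sigma\,dW_r .
$$
*For every $S\ge1$ there is $C$, independent of $h$, such that for all $0\le s\le t\le S/h^2$ and $\psi\in\mathrm{BL}$,*
$$
\mathbb E\Big|\,\mathbb E\big[\langle\tilde q_t,\psi\rangle\,\big|\,\mathcal F_s\big]-\langle\tilde q_s,Q_{h^2(t-s)}\psi\rangle\Big|\le Ch^\eta .
$$

Define
$$
\kappa=\kappa(m,d,\gamma)=2\gamma\nu/\sigma^2 .
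$$
When $\pi^\kappa$ is integrable, the invariant law of the diffusion is $\pi_\kappa\propto\pi^\kappa$.

**Remark.** For fixed $m$ and $d$, $\kappa\sim2(m-1)\gamma$ as $\gamma\to0$. In this regime a very small stepsize therefore flattens the target. Subsampling the data has no effect on the limit, and the same proof covers mini-batches.

### 3.2 Temperature of PMD

**Theorem 2 (Temperature).** *Let $d\to\infty$ and $\delta=\sqrt{m/d}\,\log^6d$. Uniformly in $2\le m\le d^{0.9}$ and $\gamma\in(0,1]$,*
$$
\sigma^2=1+O(\delta),\qquad\kappa=2\gamma\,(1/c-1)\,(1+O(\delta)).
$$

**Theorem 3 (Threshold).** *Let $d\to\infty$ and $2\le m\le d^{0.9}$.*

*(a) If $m\to\infty$, then with $b=\gamma\sqrt d$, uniformly in $\gamma\in(0,1]$,*
$$
\kappa=\frac{2m}{\sqrt d}\Big(be^{-b^2/2}+o(1)\Big).
$$

*(b) Fix $\epsilon\in(0,1)$ and let $d$ be large. If $m\le(1-\epsilon)\sqrt{ed}/2$, then $0<\kappa\le1-\epsilon/2$ for every $\gamma\in(0,1]$. If $m\ge(1+\epsilon)\sqrt{ed}/2$, there is $\gamma^*=\gamma^*(m,d)\in(0,d^{-1/2})$ with $\kappa=1$.*

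*(c) For $\gamma=1$, $\kappa\le(4+o(1))\sqrt{\log m/d}$.*

**Remark.** Since $\sqrt e/2\approx0.824$, the choice $m=\lceil\sqrt d\rceil$ is above the threshold. For this choice, $\gamma^*\sqrt d$ tends to the smaller root of $2be^{-b^2/2}=1$, about $0.598$. Part (c) shows that the fractional power in PMD is essential here, because ordinary importance weights give $\kappa\to0$.

The threshold concerns the update as it stands. If one alters the update by multiplying $F_x$ by $1/\kappa$, Theorem 1 gives the correct target whenever $\kappa>0$.

### 3.3 Integral Approximation

Let $\bar q_T=\frac1T\sum_{t=1}^T\tilde q_t$ be the averaged iterate of a single run.

**Theorem 4 (Integral approximation).** *Assume (A) and $\nabla^2f\preceq-I/L$.*

*(a) If $\kappa>0$, then for every $\psi\in\mathrm{BL}$,*
$$
\lim_{S\to\infty}\limsup_{h\to0}\ \mathbb E\big|\langle\bar q_{\lfloor S/h^2\rfloor}-\pi_\kappa,\psi\rangle\big|=0 .
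$$

*(b) Let $d$ exceed an absolute constant, let $\sqrt d\le m\le d^{0.9}$, and take $\gamma=\gamma^*(m,d)$. For every $\epsilon\in(0,1)$ there are $h$ and $T$ such that*
$$
\sup_{\psi\in\mathrm{BL}}\mathbb E\big|\langle\bar q_T-\pi,\psi\rangle\big|\le\epsilon ,
$$
*where $1/h$ and $T$ are bounded by an absolute polynomial in $d,L,|\theta_0|$ and $1/\epsilon$.*

**Remark.** The number of particles does not depend on $\epsilon$. Averaging is necessary, since each individual iterate is close to a point mass. The degree of the polynomial is large, and we have not optimized it. The stepsize $\gamma^*$ is defined implicitly, and we determine it only asymptotically.

**Open question.** We prove $\nu>0$ for small $\gamma$ and throughout the range of Theorem 2. Is it positive for all $(m,d,\gamma)$? Our threshold is for the Gaussian kernel, constant stepsizes and $h\to0$. Other kernels may have different thresholds.

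## 4 Related Work

| Method | Particles used by the guarantee | Criterion |
|---|---|---|
| PMD with fixed particles [1] | at least $\epsilon^{-2}\sup\pi/p$ | integrals |
| Kernel PMD [1] | $\epsilon^{-2-d/\beta}$ | KL, last iterate |
| Kernel adaptive importance sampling [2, 3, 4] | $mh^d\to\infty$ | density and integrals |
| Kernel PMD, Theorem 4 | $\lceil\sqrt d\rceil$ | integrals, averaged iterate |

The assumptions differ between rows, and only the last uses strong log-concavity. The ratio $\sup\pi/p$ is exponential in $d$ already for Gaussian product models.

**Relation to adaptive importance sampling.** Kernel proposals with $\gamma=1$ go back to West [5] and are close to population Monte Carlo with mixture weights [6]. Korba and Portier [3] explain the fractional power as a bias–variance trade-off. Bianchi et al. [4] prove convergence at a fixed power, and Chopin, Crucinio and Korba [7] relate mirror descent to tempering. Weight collapse in high dimension is studied in [8]. These works do not describe the dynamics at fixed $m$ and vanishing bandwidth.

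**Relation to MCMC and SMC.** Polynomial bounds are known for random-walk Metropolis [9] and for SMC samplers with invariant Markov moves [10]. Theorem 4 does not compete with their exponents. Those methods build in the correct invariant law, whereas PMD has no invariant move.

**Relation to population genetics.** This is the closest earlier work. Kingman [11] studied the coherent wandering of a neutral population. The principle that a population under weak selection has inverse temperature proportional to its effective size is classical; see Lande [12] and Sella and Hirsh [13]. Our small-stepsize value $2(m-1)\gamma$ is an instance of it. Brotto, Bunin and Kurchan [14] discuss the Langevin description with frequent mutations, and Champagnat and Lambert [15] prove a diffusion limit with rare mutations.

PMD differs through the factor $\tilde q_t^{-\gamma}$. This interaction does not weaken as $h\to0$, carries memory between generations, and causes the threshold.

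**Techniques.** Appendix A uses a gradient inequality in the style of Hairer and Mattingly [16]. Appendix B uses the perturbed test function method [17].

## 5 Conclusion

With few particles and a small bandwidth, PMD is a Langevin sampler whose temperature is set by the particle number, the stepsize and the dimension. A larger stepsize strengthens the pull of the posterior but reduces the effective population. The best balance is at $\gamma\approx d^{-1/2}$, and it reaches the true posterior once $m$ exceeds $(1+o(1))\sqrt{ed}/2$.

## References

[1] B. Dai, N. He, H. Dai, L. Song. Provable Bayesian inference via particle mirror descent. AISTATS, 2016. arXiv:1506.03101.

[2] B. Delyon, F. Portier. Safe adaptive importance sampling: a mixture approach. Ann. Statist., 2021.

[3] A. Korba, F. Portier. Adaptive importance sampling meets mirror descent: a bias-variance tradeoff. AISTATS, 2022.

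[4] P. Bianchi, B. Delyon, F. Portier, V. Priser. Stochastic mirror descent for nonparametric adaptive importance sampling. arXiv:2409.13272.

[5] M. West. Approximating posterior distributions by mixtures. JRSS B, 1993.

[6] V. Elvira, L. Martino, D. Luengo, M. Bugallo. Improving population Monte Carlo: alternative weighting and resampling schemes. arXiv:1607.02758.

[7] N. Chopin, F. Crucinio, A. Korba. A connection between tempering and entropic mirror descent. arXiv:2310.11914.

[8] T. Bengtsson, P. Bickel, B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. IMS Collections, 2008.

[9] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. JMLR, 2019.

[10] A. Beskos, D. Crisan, A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. Ann. Appl. Probab., 2014.

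[11] J. F. C. Kingman. Coherent random walks arising in some genetical models. Proc. R. Soc. A, 1976.

[12] R. Lande. Natural selection and random genetic drift in phenotypic evolution. Evolution, 1976.

[13] G. Sella, A. Hirsh. The application of statistical physics to evolutionary biology. PNAS, 2005.

[14] T. Brotto, G. Bunin, J. Kurchan. Extending the applicability of thermal dynamics to evolutionary biology. arXiv:1507.07453.

[15] N. Champagnat, A. Lambert. Evolution of discrete populations and the canonical diffusion of adaptive dynamics. Ann. Appl. Probab., 2007.

[16] M. Hairer, J. Mattingly. Spectral gaps in Wasserstein distances and the 2D stochastic Navier–Stokes equations. Ann. Probab., 2008.

[17] H. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

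# Appendix

## A Mixing of the Flat Chain

Here $q_t=(y_i^t,\alpha_i^t)$ is the flat chain, $P$ is its transition operator, and $\gamma\in[0,1]$. Put $R(q)=1+\max_{i,j}|y_i-y_j|$ and $\operatorname{osc}u=\max u-\min u$. Two facts follow from the definitions.

- **(F1)** The weights of $q$ and $q^u$ are within $\operatorname{osc}u$ in total variation.
- **(F2)** Flat steps from $q$ and $q^u$ with the same parents and increments give clouds that differ by a tilt of oscillation at most $\operatorname{osc}u$.

The chain has *coalesced* by time $t$ if all particles at time $t$ descend from one particle at time 0. Call $(\tau,\omega)$ *admissible* if the following hold.

- **(M1)** From every cloud, the chain coalesces by time $\tau$ with probability at least $1/2$.
- **(M2)** Chains from any two clouds can be coupled so that, with probability at least $\omega$, they differ at time $\tau$ by a translation and a tilt of oscillation at most $1/(8m\tau)$.

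**Lemma 5.** *For every $(m,d)$, some pair with $\omega>0$ is admissible for all $\gamma\in[0,1]$.*

*Proof.* A step uses a single parent with probability $\sum_j\alpha_j^m\ge m^{1-m}$. So (M1) holds with $\tau=m^m$.

For (M2), use common increments and independent parents in the last two steps. With probability at least $m^{4(1-m)}\mathbb P(|\xi|\le r)^{2m}$, each of these steps uses a single parent in each chain and all their increments have norm at most $r$. The final positions then agree up to translation. Each final particle is within $3r$ of every particle of the preceding cloud, so each vector of log-weights has oscillation at most $9r^2/2$. Take $9r^2=1/(8m\tau)$. ∎

Fix an admissible pair. The letter $K$ denotes constants depending only on the order of the derivative or moment involved. The letter $\Pi$ denotes a bound of the form $K(md\tau/\omega)^K$. Both may change from line to line.

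Let $\Xi_t=1+2\sum_{s\le t}\max_i|\xi_i^s|$. Then
$$
R(q_t)\le R(q_0)\,\mathbf 1\{\text{not coalesced by }t\}+\Xi_t.\tag{1}
$$
Applied to successive blocks, this gives $\|R(q_{(k+1)\tau})\|_p\le2^{-1/p}\|R(q_{k\tau})\|_p+\Pi$. Hence
$$
\sup_t\|R(q_t)\|_p\le R(q_0)+\Pi.\tag{2}
$$

For a function $G$ of clouds, let $D^kG(q)$ be the $k$-th derivative of $u\mapsto G(q^u)$ at 0. Call $G$ *tame* if it is translation invariant, smooth in $u$, and $|D^kG(q)|\le\Pi R(q)^K$ for each $k\ge0$. We use only finitely many such functions, and treat vectors and matrices entrywise. Note that $R(q^u)=R(q)$.

**Lemma 6.** *If $G$ is tame, there is a constant $\bar G$ such that, for each $k\ge0$,*
$$
|D^k(P^tG-\bar G)(q)|\le\Pi R(q)^Ke^{-t/\Pi}.
$$
*Hence $\widehat G=\sum_{t\ge0}(P^tG-\bar G)$ is tame and $\widehat G-P\widehat G=G-\bar G$.*

*Proof. Step 1: derivatives grow polynomially.* Write $P^tG(q^u)$ as a sum over parents and an integral over increments. With these fixed, the positions do not depend on $u$. Unnormalized log-weights evolve by
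$$
v^0=\log\alpha+u,\qquad v_i^s=-\gamma\log\sum_je^{v_j^{s-1}}\phi(y_i^s-y_j^{s-1}).
$$
The derivative of this recursion is $-\gamma\rho^s$, where
$$
\rho^s_{ij}=\alpha_j^{s-1}\phi(y_i^s-y_j^{s-1})/q_{s-1}(y_i^s)
$$
is a stochastic matrix. Its higher derivatives are $-\gamma$ times cumulants, so they are bounded by constants in the supremum norm.

By the chain rule and induction on $k\ge1$, the $k$-th derivative of $v^s$ in $u$ is $O((1+s)^{k-1})$. The logarithm of the probability $\prod_{s,i}\alpha^{s-1}_{a_i^s}$ of the parents therefore has $k$-th derivative $O(mt^k)$. Differentiating under the integral and using (2) gives
$$
|D^kP^tG(q)|\le\Pi(1+t)^KR(q)^K.\tag{3}
$$

*Step 2: a contraction.* For now let $G$ be bounded and translation invariant, with
$$
\operatorname{Lip}G:=\sup_q\sup_{\operatorname{osc}u\le1}|DG(q)[u]|<\infty .
$$
Fix $u$ with $\operatorname{osc}u\le1$, and let $\dot v^s$ be the derivative of $v^s$ in direction $u$.

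The weights are functions of the positions alone. So, given all positions, the parents $a_i^s$ are independent with laws $\rho^s_{i\cdot}$. It follows that
$$
\dot v_i^s=(-\gamma)^s\,\mathbb E[u_{\mathrm{anc}(i)}\mid\text{positions}],
$$
where $\mathrm{anc}(i)$ is the time-0 ancestor of particle $i$. Thus $\operatorname{osc}\dot v^s$ is at most the conditional probability of not having coalesced. By (M1), $\mathbb E\operatorname{osc}\dot v^s\le2^{-\lfloor s/\tau\rfloor}$.

Differentiation gives
$$
DP^tG(q)[u]=\mathbb E\,DG(q_t)[\dot v^t]+\mathbb E[G(q_t)\Sigma],\qquad
\Sigma=\sum_{s=1}^t\sum_i\Big(\dot v^{s-1}_{a_i^s}-\sum_j\alpha_j^{s-1}\dot v_j^{s-1}\Big).
$$
Here $\mathbb E\Sigma=0$ and $\mathbb E|\Sigma|\le2m\tau$. This proves the first inequality below, and (M2) gives the second:
$$
\operatorname{Lip}P^{2\tau}G\le2m\tau\operatorname{osc}G+\tfrac14\operatorname{Lip}G,\qquad
\operatorname{osc}P^{2\tau}G\le(1-\omega)\operatorname{osc}G+\frac{\omega}{8m\tau}\operatorname{Lip}G .
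$$
So $P^{2\tau}$ contracts the seminorm $\operatorname{osc}G+\frac{\omega}{4m\tau}\operatorname{Lip}G$ by the factor $1-\omega/4$.

*Step 3: conclusion.* For tame $G$, apply Step 2 to $G\mathbf 1\{R\le r\}$ and bound the remainder by (2). For any clouds $q,\hat q$ and $r\ge1$,
$$
|P^tG(q)-P^tG(\hat q)|\le\Pi r^K(1-\omega/4)^{\lfloor t/2\tau\rfloor}+\Pi(R(q)+R(\hat q))^K/r .
$$
Optimizing $r$ gives the bound $\Pi(R(q)+R(\hat q))^Ke^{-t/\Pi}$. Taking $\hat q=q'$ and averaging shows that $P^tG(q)$ converges at this rate, to a limit independent of $q$. This is the case $k=0$.

For $k\ge1$, apply the Landau–Kolmogorov inequality $\sup|D^kH|\le K(\sup|H|\,\sup|D^{2k}H|)^{1/2}$ to $H(u)=P^tG(q^u)-\bar G$, and use (3). ∎

We now define the coefficients. Write $z_i$ for the first coordinate of $y_i$, and $V(q)$ for the variance of $z$ under the weights $\alpha$. The function $V$ is tame.

So is $H(q)=\sum_i\alpha_iy_i-y_1=\mathbb E_qy_1'-y_1$, and $\bar H=0$ by the symmetry $y\to-y$. Define the *centre*
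$$
Y(q)=y_1+\widehat H(q)=\lim_n\mathbb E_qy_1^n .
$$
Then $PY=Y$, the function $Y-y_1$ is tame, and
$$
|D^k(Y(q)-\mathbb E_qy_1^n)|\le\Pi R(q)^Ke^{-n/\Pi}.\tag{4}
$$
Define $d\times d$ matrices by
$$
A(q)=\mathbb E_q\big[(Y(q')-Y(q))^{\otimes2}\big],\qquad B(q)e=DY(q)\big[(e\cdot y_i)_{i\le m}\big]\quad(e\in\mathbb R^d).
$$
The matrix $B$ is tame because constant tilts have no effect, and $A$ is tame by the differentiation in Step 1. Both are equivariant under orthogonal maps. Their limits are therefore scalar, and we **define** $\sigma\ge0$ and $\nu$ by
$$
\bar A=\sigma^2I,\qquad\bar B=\nu I .
$$
Both are at most $\Pi$ in absolute value. Since $Y(q_t)$ is a martingale, Lemma 6 gives
$$
\big|\sqrt n\,\sigma-\|z_1^n-z_1^0\|_2\big|\le\Pi R(q_0)^K.\tag{5}
$$

**Lemma 7.** *The functions $\sigma$ and $\nu$ are continuous in $\gamma$. Moreover $\sigma>0$, $\nu(0)=m-1$ and $\sigma(0)=1$.*

*Proof.* By (4), (5) and Lemma 6, both are limits, uniformly in $\gamma$, of expressions involving finitely many steps. These expressions are continuous in $\gamma$ by the representation in Step 1 and dominated convergence.

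For positivity, let $y_j$ be a heaviest particle of $q$, and put $r=2+\sup_{R\le3}|\widehat H|$. With probability bounded below uniformly in $q$, all children land in the unit ball around $y_j+re_1$. The same holds for $y_j-re_1$. The values of $Y_1(q')$ on these two events differ by at least 2. So $\inf_qA_{11}(q)>0$.

At $\gamma=0$ we have $Y=\sum_i\alpha_iy_i$, $B_{11}=V$, $A_{11}=(V+1)/m$ and $PV=(1-1/m)(V+1)$. Thus $\bar V=m-1$, which gives both values. ∎

## B Convergence to the Langevin Diffusion

Put $\mu=\gamma\nu$ and $\mathcal L=\mu\nabla f\cdot\nabla+\frac{\sigma^2}2\Delta$. Choose $\lambda\ge0$ with $\mu\nabla^2f\preceq\lambda I$. In this appendix, $\Pi$ may also be polynomial in $L$, $S$, $e^{\lambda S}$ and $1+|\theta_0|$. **We prove Theorem 1 with $C=\Pi$.** We may assume $h\le1/\Pi$, since otherwise the bound is trivial.

Now $q_t$ denotes the rescaled PMD cloud, and $q\to q^+$ is one PMD step. Write $\vartheta=hY(q)$ and $\Lambda(q)=R(q)+|\vartheta|$.

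**Lemma 8.** *Let the derivatives of $U\in C^3$ of orders 1 to 3 be bounded by $M$, and put*
$$
U^\sharp(q)=U(\vartheta)+h^2\Big[\gamma\,\nabla U(\vartheta)^\top\widehat{PB}(q)\nabla f(\vartheta)+\tfrac12\operatorname{tr}\big(\nabla^2U(\vartheta)\widehat A(q)\big)\Big].
$$
*Then $|\mathbb E_qU^\sharp(q^+)-U^\sharp(q)-h^2\mathcal LU(\vartheta)|\le\Pi M\Lambda(q)^Kh^3$.*

*Proof.* Take $M=1$. Write $O(h^k)$ for terms bounded by $\Pi(\Lambda(q)+\max_i|\xi_i|)^Kh^k$. We have $q^+=(q')^u$ with
$$
u_i=\gamma\big(F_x(hy_i')-F_x(\vartheta)\big)=\gamma h\,\nabla F_x(\vartheta)\cdot(y_i'-Y(q))+O(h^2).
$$
Taylor expansion of $Y$ in the tilt gives
$$
\vartheta^+-\vartheta=h\big(Y(q')-Y(q)\big)+\gamma h^2B(q')\nabla F_x(\vartheta)+O(h^3).
$$
The first term has mean zero, and $x$ is independent of $q'$. Therefore
$$
\mathbb E_qU(\vartheta^+)=U(\vartheta)+h^2\Big[\gamma\nabla U^\top PB(q)\nabla f+\tfrac12\operatorname{tr}(\nabla^2U\,A(q))\Big]+O(h^3).
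$$
In the bracket of $U^\sharp(q^+)$, replacing $(\vartheta^+,q^+)$ by $(\vartheta,q')$ costs $O(h)$. The claim follows from $PB+P\widehat{PB}=\widehat{PB}+\nu I$ and $A+P\widehat A=\widehat A+\sigma^2I$. ∎

Let $T=\lfloor S/h^2\rfloor$, and define
$$
\zeta=\inf\{t:\Lambda(q_t)>h^{-\eta}\},\qquad\Lambda_*=\max_{t\le T\wedge\zeta}\Lambda(q_t).
$$
Allowing for the last step, $\Lambda_*\le\Pi(h^{-\eta}+\max_{t\le T,i}|\xi_i^t|)^K$. The Gaussian maximum contributes only powers of $\log(1/h)$ to moments. So we can fix an absolute $\eta\le1/6$ such that, for the finitely many exponents $K$ applied below to $\Lambda$ or $h^{-\eta}$,
$$
K\eta\le\tfrac12,\qquad\mathbb E\Lambda_*^K\le\Pi h^{-1/2}.\tag{6}
$$

**Lemma 9.** $\mathbb P(\zeta\le T)\le\Pi h^\eta$.

*Proof.* Start from a cloud with $\Lambda\le h^{-\eta}$. Couple PMD to the flat chain for $\tau$ steps, using common increments and maximally coupled parents. Each PMD tilt in this block has oscillation at most $\Pi h(h^{-\eta}+\Xi_\tau)^K$. By (F1) and (F2), some parent differs with probability at most $\Pi h^{1/2}\le1/4$. So PMD coalesces in the block with probability at least $1/4$.

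Inequality (1) also holds for PMD, and hence
$$
\|R(q_{(k+1)\tau})\mathbf 1_{\zeta>(k+1)\tau}\|_p\le(3/4)^{1/p}\|R(q_{k\tau})\mathbf 1_{\zeta>k\tau}\|_p+\Pi .
$$
Using (1) within blocks gives $\sup_t\|R(q_t)\mathbf 1_{\zeta\ge t}\|_p\le\Pi$. With $p=3/\eta$, a union bound yields
$$
\mathbb P\big(\zeta\le T,\ R(q_\zeta)>h^{-\eta}/2\big)\le\Pi h .
$$

Next take $U(\vartheta)=\sqrt{1+|\vartheta|^2}$, which satisfies $\mathcal LU\le\lambda U+\Pi$. Summing Lemma 8 up to $t\wedge\zeta$ and using (6) gives, for $t\le T$,
$$
\mathbb EU(\vartheta_{t\wedge\zeta})\le\Pi+\lambda h^2\sum_{s<t}\mathbb EU(\vartheta_{s\wedge\zeta}).
$$
By Gronwall's and Markov's inequalities, $\mathbb P(\zeta\le T,\ |\vartheta_\zeta|>h^{-\eta}/2)\le\Pi h^\eta$. ∎

*Proof of Theorem 1.* Lemma 7 gives the claims about $\nu$ and $\sigma$. Fix $s\le t\le T$, and put
$$
\psi_*=\psi*\phi_{h^{1/6}},\qquad U_k=Q_{h^2(t-k)}\psi_* .
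$$
Then $|\psi-\psi_*|\le\sqrt d\,h^{1/6}$, and the first three derivatives of $\psi_*$ are $O(h^{-1/3})$.

The noise is additive, so the derivatives of the flow $\theta\mapsto\Theta_r^\theta$ solve ordinary differential equations. For $r\le S$, the first is at most $e^{\lambda S}$. The second and third are at most $\Pi$, by (A) and Duhamel's formula. Thus Lemma 8 applies to every $U_k$ with $M=\Pi h^{-1/3}$.

For $r\le h^2$, the first derivative of the flow is within $\Pi h^2$ of $I$, the second is at most $\Pi h^2$, and $\|\Theta_r^\theta-\theta\|_2\le\Pi h(1+|\theta|)$. Since $U_k=Q_{h^2}U_{k+1}$, Dynkin's formula and differentiation give
$$
|U_k-U_{k+1}-h^2\mathcal LU_{k+1}|+h^2\sum_{j=1}^2|\nabla^j(U_k-U_{k+1})|\le\Pi Mh^3(1+|\theta|)^2 .
$$
Together with Lemma 8, this shows $|\mathbb E_qU_{k+1}^\sharp(q^+)-U_k^\sharp(q)|\le\Pi M\Lambda(q)^Kh^3$. Sum over $k$ and remove the two endpoint corrections. On $\{\zeta>s\}$,
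$$
\big|\mathbb E[U_{t\wedge\zeta}(\vartheta_{t\wedge\zeta})\mid\mathcal F_s]-U_s(\vartheta_s)\big|\le\Pi Mh\,\mathbb E[\Lambda_*^K\mid\mathcal F_s].
$$
By (6), the right side has mean at most $\Pi h^{1/6}$.

Since $|U_k|\le1$, removing the stopping costs $\Pi h^\eta$ by Lemma 9. Replacing $\psi_*$ by $\psi$ costs $\Pi h^{1/6}$. Finally, on $\{\zeta>T\}$, a draw from $\tilde q_k$ has mean distance at most $\Pi h^{1/2}$ from $\vartheta_k$. As $Q_r\psi$ is $e^{\lambda S}$-Lipschitz, we may replace evaluation at $\vartheta_k$ by integration against $\tilde q_k$ for $k=s,t$. ∎

## C Analysis of the Temperature in High Dimension

Let $d\to\infty$ and $2\le m\le d^{0.9}$. Put $\ell=\log^2d$ and $\delta_0=\ell^2/\sqrt d$. Then $\delta=\ell\sqrt m\,\delta_0\to0$ and $m\delta_0^2=O(\delta)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-k})$ for every $k$. All estimates are uniform in $m$, $\gamma$ and the current weights.

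**Lemma 10.** *The function $c$ is nondecreasing in $\gamma$. Moreover $c\ge1/m$, $1-c\gtrsim d^{-1/2}$, and*
$$
\gamma(1-c)\le(2+o(1))\sqrt{\log m/d}.
$$

*Proof.* Let $\alpha_i\propto e^{\gamma w_i/2}$ and $J(\gamma)=\log\sum_ie^{\gamma w_i/2}$. Then $\sum_i\alpha_i^2=e^{J(2\gamma)-2J(\gamma)}\ge1/m$, and this is nondecreasing because $J$ is convex.

Integration by parts for $\chi^2_d$ reads $\mathbb E_0[(w-d)G(w)]=2\mathbb E_0[wG'(w)]$. Together with concentration of $w_i$, it gives
$$
\mathbb E_0\sum_i\alpha_i(w_i-d)=\gamma\,\mathbb E_0\sum_iw_i\alpha_i(1-\alpha_i)=\gamma d\big[(1+O(\delta_0))(1-c)+\mathrm{negl}\big].
$$
At $\gamma=1$, the left side is at least $\mathbb E_0\max_i(w_i-d)-2\log m\gtrsim\sqrt d$. By monotonicity, $1-c\gtrsim d^{-1/2}$ for all $\gamma$.

For the upper bound, use $\mathbb E_0\max_i(w_i-d)\le2\sqrt{d\log m}+2\log m$ [18, Section 2.5]. ∎

### C.1 The Chain without Kernel Overlap

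The *ideal chain*, with expectation $\mathbb E^\circ$, is the flat chain with $q(y_i')$ replaced by the parent's term $\alpha_{a_i}\phi(\xi_i)$. Thus
$$
\alpha_i'\propto e^{\gamma w_i/2},\qquad w_i=|\xi_i|^2-2\log\alpha_{a_i}.
$$
The directions $\xi_i/|\xi_i|$ are independent, uniform, and independent of all parents and all $w$'s.

Let $g$ be the $\chi_d^2$ density. The pair $(a_i,w_i)$ has density $\alpha_jg(w+2\log\alpha_j)=k_j(w)g(w)$, where
$$
k_j(w)=\big(1+2w^{-1}\log\alpha_j\big)_+^{d/2-1}.
$$
Put $k=\sum_jk_j$ and $k_j'=\partial k_j/\partial\log\alpha_j$. The weights at each time are functions of that time's $w$'s. So the joint density factorizes, and

**(I)** given all the $w$'s, the parents are independent, and $a_i^t=j$ has probability $(k_j/k)(w_i^t)$, computed from $\alpha^{t-1}$.

Call $w$ *typical* if $|w-d|\le\ell\sqrt d$.

**Lemma 11.** *(a) Each $w_i$ is typical outside a negligible event. At typical $w$, both $k_j/k$ and $k_j'/k$ equal $\alpha_j(1+O(\delta_0))+\mathrm{negl}$.*

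*(b) For $0\le G\le1$, $\ \mathbb E^\circ G(w_1,\dots,w_m)=(1+O(\delta))\,\mathbb E_0G+\mathrm{negl}$.*

*Proof.* (a) The first claim follows from $k\le m$ and $\chi^2$ tail bounds. Let $w$ be typical, and note that
$$
k_j'=\frac{d-2}w\big(1+2w^{-1}\log\alpha_j\big)_+^{d/2-2}.
$$
If $\alpha_j\ge e^{-\ell}$, expanding the logarithm shows that $k_j$ and $k_j'$ equal $\alpha_j(1+O(\delta_0))$. Otherwise, $1+x\le e^x$ bounds both by $2\sqrt{\alpha_j}$, which is negligible. Summing over $j$ gives $k=1+O(\delta_0)$.

(b) The likelihood ratio is $\prod_ik(w_i)$. Under $\mathbb E_0$, its factors are independent, have mean 1, lie in $[0,m]$, and equal $1+O(\delta_0)$ outside a negligible event. Truncation and Hoeffding's inequality give
$$
\sum_i\log k(w_i)=O(\ell\sqrt m\,\delta_0+m\delta_0^2)=O(\delta)
$$
outside a negligible event. The ratio has second moment $(1+O(\delta_0^2))^m=O(1)$, so Cauchy–Schwarz handles that event. ∎

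**Lemma 12.** *Let $d\le n\le d^{K_0}$ with $K_0$ fixed.*

*(a) From any cloud, the ideal chain coalesces within $d$ steps outside a negligible event.*

*(b) For every cloud $q$,*
$$
\partial_\epsilon\,\mathbb E^\circ_{q^{\epsilon z}}[z_1^n]\big|_{\epsilon=0}=(1+O(\delta))V(q)+\mathrm{negl}\cdot R(q)^2 .
$$

*(c) If $R(q_0)\le d$, then*
$$
\mathbb E^\circ(z_1^n-z_1^0)^2=n(1+O(\delta_0))+O(d^2),\qquad\mathbb E^\circ V(q_n)=(1+O(\delta))(1/c-1).
$$

*Proof.* (a) Condition on all the $w$'s and suppose they are typical. By (I) and Lemma 11(a), two distinct ancestral lines merge at each backward step with probability at least $1/(2m)$. So coalescence fails with probability at most $m(1-1/2m)^d$, which is negligible.

(b) Translate so that $\sum_j\alpha_jz_j=0$. Then $\partial_\epsilon\log\alpha_j=z_j$. Let $\beta_i(w)$ be the probability, given the first vector $w$, that particle 1 at time $n$ descends from particle $i$ at time 1. This probability vector depends on neither $q$ nor the first parents. The increments along an ancestral line have mean zero, so
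$$
\mathbb E_q^\circ z_1^n=\mathbb E_q^\circ\sum_i\beta_i(w)z_{a_i}.
$$
We may differentiate the density $\prod_lk_{a_l}(w_l)g(w_l)$ under the integral, since $k_j'\le(d-2)/w$. The required derivative is
$$
\mathbb E^\circ_q\sum_i\beta_i(w)\sum_lz_{a_i}z_{a_l}\frac{k'_{a_l}}{k_{a_l}}(w_l).
$$
The last ratio equals $(d-2)/|\xi_l|^2$. By Cauchy–Schwarz, atypical $w$ contribute $\mathrm{negl}\cdot R^2$.

For typical $w$, average over the parents using (I) and Lemma 11(a). Up to $\mathrm{negl}\cdot R^2$, the term $l=i$ gives
$$
\sum_jz_j^2\frac{k_j'}k(w_i)=(1+O(\delta_0))V .
$$
Because $z$ is centred, each term $l\ne i$ gives
$$
\Big(\sum_jz_j\frac{k_j}k(w_i)\Big)\Big(\sum_jz_j\frac{k_j'}k(w_l)\Big)=O(\delta_0^2V).
$$
Since $\sum_i\beta_i=1$, the total is $(1+O(\delta_0+m\delta_0^2))V$.

(c) Given the parents and the $w$'s, the first coordinates of distinct increments are independent and centred, with variances $|\xi|^2/d$. All these variances are $1+O(\delta_0)$ outside a negligible event. This proves the first claim.

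For the second, draw $I,J$ independently from $\alpha^n$, and let $I_t,J_t$ be their ancestors at time $t$. The same observation and (a) give
$$
\mathbb E^\circ V(q_n)=\tfrac12\mathbb E^\circ(z_I^n-z_J^n)^2=(1+O(\delta_0))\sum_{t=1}^n\mathbb P(I_t\ne J_t)+\mathrm{negl}.\tag{7}
$$
Let $C_t=\sum_j(\alpha_j^t)^2$. Given typical $w$'s, distinct lines at time $t+1$ merge at time $t$ with probability $(1+O(\delta_0))C_t+\mathrm{negl}$. They stay distinct with probability $(1+O(\delta_0))(1-C_t)+\mathrm{negl}$.

Up to a negligible error, $\mathbb P(I_t\ne J_t)$ therefore lies between the expectations of the two products
$$
\prod_{s=t}^n\big(1-C_s\pm K\delta_0\min(C_s,1-C_s)\big).
$$
Each factor lies in $[0,1]$ and is a function of $w^s$. Apply Lemma 11(b) to both $C_s$ and $1-C_s$, and absorb negligible terms by Lemma 10. The mean of each factor, given the past, lies between
$$
r_\pm=1-c\pm K\delta c(1-c).
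$$
So the sum in (7) lies between $\sum_{j=1}^nr_-^j$ and $\sum_{j=1}^nr_+^j$, up to a negligible error. Since $r_\pm^n$ is negligible, both equal $(1+O(\delta))(1-c)/c$. ∎

### C.2 Error due to Kernel Overlap

Call a cloud *separated* if $|y_i-y_j|^2\ge d$ for all $i\ne j$. Given the parents, $|y_i'-y_j'|^2$ stochastically dominates $2\chi_d^2$. So every step produces a separated cloud with probability at least $1-m^2e^{-d/20}$.

**Lemma 13.** *Let $n\le d^{K_0}$. From a separated cloud, the flat and ideal chains can be coupled so that, outside a negligible event, they have the same parents and positions for $n$ steps and differ by tilts of oscillation at most $ne^{-d/8}$.*

*Proof.* For a child $y'$ with parent $a$ in the flat chain, write $q(y')=\alpha_a\phi(y'-y_a)(1+r)$. If $q$ is separated, then
$$
\mathbb E\sqrt r\le\sum_{a\ne j}\sqrt{\alpha_a\alpha_j}\int\sqrt{\phi(y-y_a)\phi(y-y_j)}\,dy\le me^{-d/8}.
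$$
Hence $\mathbb P(r>e^{-d/8})\le me^{-d/16}$.

Use common increments and maximally coupled parents. While the parents agree and all $r\le e^{-d/8}$, the oscillation of the difference of log-weights grows by at most $e^{-d/8}$ per step. Conclude by (F1) and a union bound. ∎

**Lemma 14.** *For large $d$, the pair $(\tau,\omega)=(d+2,1/2)$ is admissible.*

*Proof.* After one step, the clouds are separated outside a negligible event. Couple each to an ideal chain for $d+1$ steps by Lemma 13. Lemma 12(a) gives (M1).

By Lemma 11(b), the first $w$ vectors of two ideal chains can be made equal with probability $1-O(\delta)$. Their weights then agree, so we use the same parents and increments from then on. After $d$ more steps they have coalesced and are translates of each other, outside a negligible event. Since $2(d+1)e^{-d/8}\le1/(8m\tau)$, (M2) follows. ∎

*Proof of Theorem 2.* By Lemma 14, every $\Pi$ in Appendix A is at most $d^K$. Take $n=d^{K_0}$ with $K_0$ a large absolute integer, so that $e^{-n/\Pi}$ is negligible. Start from the separated cloud $y_i=\sqrt d\,e_i$. Whenever we use Lemma 13, the failure event is handled by Cauchy–Schwarz and the bound $R(q_0)+\Xi_n$ on displacements and diameters.

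By (5), Lemma 12(c) and Lemma 13, $\sigma^2=1+O(\delta_0)$. By Lemmas 6, 12(c) and 13,
$$
\bar V=(1+O(\delta))(1/c-1).
$$

It remains to compare $\nu$ with $\bar V$. For any separated $q$, whatever its weights, (4) and Lemma 13 give
$$
Y_1(q)=\mathbb E_q^\circ z_1^n+\mathrm{negl}\cdot R(q)^K .
$$
Apply this to $q$ and $q^{z/n}$, and integrate Lemma 12(b) between them, using $|\partial_\epsilon V(q^{\epsilon z})|\le R^3$. Since $|D^2Y|\le\Pi R^K$,
$$
B_{11}(q)=n\big(Y_1(q^{z/n})-Y_1(q)\big)+O(\Pi R^K/n)=(1+O(\delta))V(q)+O(\Pi R^K/n).
$$
Evaluate this along the flat chain, take expectations, and let $t\to\infty$. Unseparated clouds contribute negligibly by (2) and Cauchy–Schwarz. For $K_0$ large, we obtain $\nu=(1+O(\delta))\bar V+O(d^{-2})$. Lemma 10 absorbs the last term, and $\kappa=2\gamma\nu/\sigma^2$ finishes the proof. ∎

## D The Threshold and Integral Approximation

*Proof of Theorem 3.* (a) First let $b^2\le\frac1{20}\log m$. Put $X_i=e^{\gamma w_i/2}/\mathbb E_0e^{\gamma w_i/2}$. Uniformly in this range, for $j=2,4$,
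$$
\mathbb E_0X_i^j=(1-j\gamma)^{-d/2}(1-\gamma)^{jd/2}=e^{j(j-1)b^2/4+o(1)}.
$$
So $\varrho:=\mathbb E_0X_i^2\sim e^{b^2/2}$ and $\mathbb E_0X_i^4\le2m^{3/20}$. We have
$$
mc=\mathbb E_0\,\frac{m^{-1}\sum_iX_i^2}{(m^{-1}\sum_iX_i)^2}.
$$
By Chebyshev's inequality, each average divided by its mean tends to 1 in probability. Hence $mc\ge(1-o(1))\varrho$.

In the other direction, the ratio is at most $m$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound $\mathbb P(m^{-1}\sum_iX_i\le1-r)\le e^{-mr^2/2\varrho}$. Thus
$$
mc\le\varrho(1-r)^{-2}+me^{-mr^2/2\varrho}
$$
for every fixed $r\in(0,1)$. So $c\sim e^{b^2/2}/m$, and Theorem 2 gives the claim in this range.

For larger $b$, monotonicity gives $c\ge(1-o(1))m^{-39/40}$. By Theorem 2 and Lemma 10,
$$
\kappa=O\big(m^{39/40}\sqrt{\log m/d}\big)=o(m/\sqrt d).
$$
In this range $be^{-b^2/2}=o(1)$ as well.

(b) Theorem 2 gives $\kappa>0$. If $m\le d^{1/4}$, Lemma 10 gives $\kappa=O(m\sqrt{\log m/d})=o(1)$. Otherwise (a) applies. The function $be^{-b^2/2}$ has maximum $e^{-1/2}$ at $b=1$, which proves the first assertion.

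Above the threshold, $\kappa>1$ at $\gamma=d^{-1/2}$. Since $\kappa$ is continuous and vanishes at $\gamma=0$, it takes the value 1 in between.

(c) At $\gamma=1$, Lemma 10 gives $1-c\le(2+o(1))\sqrt{\log m/d}$, and in particular $c\to1$. Apply Theorem 2. ∎

*Proof of Theorem 4.* Here $\mu=\kappa\sigma^2/2>0$, so we may take $\lambda=0$ in Appendix B. Under synchronous coupling, the diffusion contracts distances at rate $a=\mu/L$. The mode of $\pi$ has norm at most $L^2$. So strong log-concavity gives $\langle\pi_\kappa,|\cdot|\rangle\le D_1:=L^2+\sqrt{dL/\kappa}$. Therefore $\mathbb E|\Theta_r^\theta|\le|\theta|+2D_1$, and
$$
|Q_r\psi(\theta)-\langle\pi_\kappa,\psi\rangle|\le G_r(\theta):=\min\{2,\ e^{-ar}(|\theta|+D_1)\}.
$$
Since $G_r/2\in\mathrm{BL}$, Theorem 1 applied from time 0 gives
$$
\mathbb E\langle\tilde q_s,G_r\rangle\le2Ch^\eta+D_2e^{-ar},\qquad D_2=|\theta_0|+\sqrt d+3D_1 .
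$$
Put $Z_t=\langle\tilde q_t-\pi_\kappa,\psi\rangle$, so $|Z_t|\le2$. A second application of Theorem 1 gives, for $s\le t\le T=\lfloor S/h^2\rfloor$,
$$
\mathbb E[Z_sZ_t]\le2\,\mathbb E\big|\mathbb E[Z_t\mid\mathcal F_s]\big|\le6Ch^\eta+2D_2e^{-ah^2(t-s)}.
$$
Summing over $s$ and $t$,
$$
\mathbb E\langle\bar q_T-\pi_\kappa,\psi\rangle^2\le6Ch^\eta+\frac{4D_2}T\Big(1+\frac1{ah^2}\Big).
$$
This proves (a).

In (b), $\kappa=1$, and Theorem 2 gives $a=\sigma^2/(2L)\ge1/(4L)$. Take $S=\lceil40D_2L/\epsilon^2\rceil$. By Lemma 14 and Appendix B with $\lambda=0$, the constant $C$ is polynomial in $d$, $L$, $S$ and $|\theta_0|$. Take $1/h=\lceil(12C/\epsilon^2)^{1/\eta}\rceil$ and $T=S/h^2$. Each term in the last display is then at most $\epsilon^2/2$, and Jensen's inequality completes the proof. ∎
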